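\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Neural Networks and Polynomial Regression.\\ Optimal Exponents and a Transition in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emschwiller, Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that polynomial regression learns neural networks with $\ell_1$-normalized weights under product distributions on $[-1,1]^d$, whatever their width. For ReLU networks of depth $L$ and squared error $\epsilon$, their cost is $d^{O(K)}$ with $K=O(L/\sqrt\epsilon)^L$. We determine the correct power of $1/\epsilon$ in $K$. For all depths and all $1$-Lipschitz activations, $K=O(\epsilon^{-1/2})$ suffices. For ReLU, and for a class of activations containing all convex $1$-Lipschitz ones, $K=\epsilon^{-2/5+o(1)}$ suffices whenever $L=o(\log(1/\epsilon))$. The second bound is an improvement even for one hidden layer, and it cannot be obtained by uniform approximation. An $\ell_1$-constrained version of the regression needs a number of samples that is only logarithmic in $d$.

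Both exponents are optimal for polynomial regression, for every estimator that is linear in the labels, and for correlational statistical query algorithms. The exponent $2/5$ is forced by one hidden ReLU layer, and the exponent $1/2$ by absolute value networks of logarithmic depth. The main tool is a dimension-free bound for the map $g\mapsto\max\{g,0\}$ on anisotropic Sobolev spaces of the Boolean cube.
\end{abstract}

\tableofcontents

\section{Introduction}

The number of parameters of a wide neural network says little about how hard the network is to learn. Emschwiller, Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{EGKZ} proposed to count instead the coefficients of a polynomial regression that predicts as well as the network. Their main theorem \cite[Theorem~3.2]{EGKZ} concerns a teacher network of depth $L$ and arbitrary width, in which the weights entering each neuron have $\ell_1$-norm at most one. The inputs have i.i.d.\ coordinates in $[-1,1]$. The theorem states that least squares over low-degree polynomials reaches squared error $\epsilon$ from $d^{O(K)}$ samples, up to a factor independent of the dimension $d$. Here $K=O(L/\sqrt\epsilon)^L$ for ReLU and $K=O(\log(L/\epsilon))^L$ for the sigmoid. Their results on overparametrized students with these activations are derived from this theorem.

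The exponent $K$ in \cite{EGKZ} comes from replacing every activation by a polynomial that is uniformly close to it, so that degrees multiply from layer to layer. If the size of the regression is to measure the complexity of the network, one needs its true value. In this paper we show that $K$ is bounded independently of the depth, and we find the optimal power of $1/\epsilon$ for both small and large depths.

\subsubsection*{Summary of results}

The \emph{order} of a polynomial is the largest number of distinct variables in one of its monomials. It is the order that determines the power of $d$ in the number of coefficients. On the Boolean cube it is the usual degree. The table lists the order $K$ that suffices, under every product distribution, and the order that is necessary.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Teacher & \cite{EGKZ} & Sufficient & Necessary\\
\midrule
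ReLU, $L=1$ & $O(\epsilon^{-1/2})$ & $\epsilon^{-2/5+o(1)}$ & $\Omega(\epsilon^{-2/5})$\\
ReLU, $L=o(\log(1/\epsilon))$ & $O(L/\sqrt\epsilon)^L$ & $\epsilon^{-2/5+o(1)}$ & $\Omega(\epsilon^{-2/5})$\\
$1$-Lipschitz, unrestricted $L$ & $O(L/\sqrt\epsilon)^L$ & $O(\epsilon^{-1/2})$ & $\Omega(\epsilon^{-1/2})$\\
\bottomrule
\end{tabular}
\end{center}

More precisely, call an activation \emph{regular} if it is $1$-Lipschitz and its derivative has total variation at most $2$. For the class of depth-$L$ networks with regular activations, the required order satisfies
\begin{equation}\label{eq:summary}
c\min\Big\{2^{L/5}\epsilon^{-2/5},\ \epsilon^{-1/2}\Big\}\ \le\ K\ \le\ C\min\Big\{e^{C\sqrt{L\log(1/\epsilon)}}\,\epsilon^{-2/5},\ \epsilon^{-1/2}\Big\}
\end{equation}
for small $\epsilon$ and $d\ge 1/\epsilon$. Thus the exponent for this class is $2/5$ if and only if $L=o(\log(1/\epsilon))$, and it is $1/2$ once $L\ge\frac12\log_2(1/\epsilon)$.

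Theorem~\ref{thm:learn} turns the upper bounds into learning guarantees. Ordinary least squares succeeds with $d^{2K}$ samples, up to an explicit factor independent of $d$. An $\ell_1$-constrained regression succeeds with $\epsilon^{-O(K)}\log(2d)$ samples in time $(d/\epsilon)^{O(K)}$, with no constant depending on the distribution. The theorem allows biases, bounded label noise and non-identical marginals. Theorem~\ref{thm:lower} proves the lower bound in \eqref{eq:summary}, together with the corresponding bounds for linear estimators and for correlational statistical queries.

Two gaps remain. The factors depending on $L$ in \eqref{eq:summary} do not match. Also, for ReLU alone at depth of order $\log(1/\epsilon)$ or more, we only place the exponent between $2/5$ and $1/2$.

\subsubsection*{Proof techniques: Propagating smoothness through the layers}

We do not approximate the activations. Instead we carry a measure of smoothness through the network. For a function $g$ on the Boolean cube and $1\le s<3/2$, put
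\[
\Gamma(g)=\inf_{c}\ \sum_{S}\Big(\sum_{i\in S}c_i^{-1/s}\Big)^{s}\,\widehat g(S)^2,
\]
where $c$ ranges over positive vectors with $\sum_ic_i\le1$. The sum is jointly convex in $(g,c)$, so an $\ell_1$-normalized linear layer does not increase $\Gamma$. Moreover, $\Gamma(g)$ dominates $\sum_S|S|^{1+s}\widehat g(S)^2$. For fixed $c$ the sum is a squared Sobolev norm of order $s$, and the freedom to choose $c$ separately for each neuron gains the extra power of $|S|$.

The main work is to show that ReLU increases each of these Sobolev norms by a bounded factor, uniformly in $c$ and in the dimension (Theorem~\ref{thm:trunc}). We approximate $g$ by affine functions on a nested sequence of random subcubes, and track how close these affine functions are to the kink of the ReLU. Letting $s$ approach $3/2$ bounds the Fourier weight above level $K$ by $K^{-5/2+o(1)}$, which gives the exponent $2/5$.

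\subsubsection*{Prior literature on polynomial regression methods}

Layerwise polynomial approximation also underlies the kernel methods of \cite{ZLJ,GKKT} and the analysis of random networks in \cite{DSV}. These works have different assumptions on the inputs or weights, and their bounds deteriorate quickly with the depth. The best depth-free bound we know of in the present setting is $K=O(1/\epsilon)$. It uses only the Lipschitz constant of the network and follows from the Efron--Stein inequality; see \cite{HSSV} for the uniform distribution on $[-1,1]^d$. At fixed depth, quantum algorithms estimate nested expectations to accuracy $\sqrt\epsilon$ at cost $\widetilde O(\epsilon^{-1/2})$ \cite{SWB}, and such algorithms are a standard source of uniform polynomial approximations. However, no uniform approximation can have order $o(\epsilon^{-1/2})$, even for one hidden ReLU layer (Remark~\ref{rem:uniform}). Uniform Jackson inequalities on the cube are studied in \cite{IVX}.

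For a fixed activation such as ReLU, Rademacher complexity bounds \cite{GRS,BK} show that every normalized interpolating student generalizes from $O((L+\log d)/\epsilon^2)$ samples. This is already far below the corresponding bound of \cite[Theorem~3.4]{EGKZ}. These bounds do not say how to find a good predictor, and they do not bound the size of the regression, which is our subject.

Several ingredients of our proofs come from earlier work. On $\R^n$, the boundedness of $g\mapsto|g|$ in Sobolev spaces of order below $3/2$ is due to Bourdaud and Meyer \cite{BM} and to Oswald \cite{Osw}, whose proof uses piecewise linear approximation; see also \cite{MN}. Theorem~\ref{thm:trunc} is a discrete, anisotropic and dimension-free counterpart. The random blocks in Lemma~\ref{lem:restrict} are from Peres \cite{Per}. The ratio $\rho$ in that lemma, and the idea of following it through successive restrictions, are modelled on Kane's work on polynomial threshold functions \cite{Kan}. The passage from product distributions to the cube follows Blais, O'Donnell and Wimmer \cite{BOW}. Sample sizes logarithmic in $d$ for low-degree functions on the cube appear in \cite{EI}. The lower bound uses folding as in \cite{Tel}, the designs of \cite{NW}, and the standard orthogonality arguments of \cite{Bar,BFJ,Szo}.

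\subsubsection*{Notation}

We write $[d]=\{1,\dots,d\}$ and $u_+=\max\{u,0\}$. The Euclidean norm of a vector is $|v|$ and its $\ell_1$-norm is $\|v\|_1$. For a multi-index, $|\alpha|=\sum_i\alpha_i$. For a function, $\|g\|$ is its $L^2$-norm under the input distribution. On the uniform cube $\{-1,1\}^n$ we use the expansion $g(x)=\sum_S\widehat g(S)\prod_{i\in S}x_i$. The letters $C,c$ in bounds denote positive absolute constants that may change from line to line. We set $0/0=0$.

\subsubsection*{Paper Organization}

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:trunc} proves the bound for the positive part, and can be read on its own. All other proofs are in Section~\ref{sec:proofs}.

\section{Model and Preliminaries}\label{sec:model}

\paragraph{Model.} A network with $L\ge1$ hidden layers of arbitrary finite widths computes
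\[
h^{(0)}=x,\qquad h^{(l)}_j=\sigma_{l,j}\big(\ip{W_{l,j}}{h^{(l-1)}}+b_{l,j}\big)\quad(1\le l\le L),\qquad f(x)=\ip{a}{h^{(L)}}+b .
\]

\begin{definition}
The network is \textbf{normalized} if $\|a\|_1\le1$, all $\|W_{l,j}\|_1\le1$, and all $\sigma_{l,j}:\R\to\R$ are $1$-Lipschitz. It is \textbf{regular} if, in addition, the derivative of each $\sigma_{l,j}$ has total variation at most $2$.
\end{definition}

Regular activations include the sigmoid, $\tanh$, and all convex $1$-Lipschitz functions, such as ReLU and the absolute value. Each of them can be written as
\begin{equation}\label{eq:regular}
\sigma(u)=\sigma(0)+\gamma u+\int\big[(u-t)_+-(-t)_+\big]\,d\nu(t),\qquad|\gamma|\le1,\quad|\nu|(\R)\le2,
\end{equation}
where $\nu=\sigma''$ is a signed measure.

\paragraph{Improper learning.} The learner sees $N$ independent copies $(X^{(i)},Y_i)$ of a pair $(X,Y)$ and outputs any function $\widehat h$. Its generalization error is $\|\widehat h-f\|^2$.

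\begin{assumption}\label{ass}
The coordinates of $X$ are independent, with laws $P_1,\dots,P_d$ on $[-1,1]$. The teacher $f$ is a normalized network with $|f|\le1$ on $[-1,1]^d$. The label satisfies $|Y|\le1$ and $\E[Y\mid X]=f(X)$.
\end{assumption}

This contains the setting of \cite[Theorem~3.2]{EGKZ}. There the $P_i$ are equal, $Y=f(X)$, there are no biases, and the activation is a $1$-Lipschitz map of $[-1,1]$ into itself, which we may extend to $\R$.

\paragraph{Orthogonal expansions.} Let $p_{i,j}$, $0\le j<|\mathrm{Support}(P_i)|$, be the orthonormal polynomials of $P_i$. The products $p_\alpha(x)=\prod_ip_{i,\alpha_i}(x_i)$ form an orthonormal basis of $L^2$. Write $f=\sum_\alpha f_\alpha p_\alpha$. The Hoeffding component of $f$ on $S\subseteq[d]$ is
\begin{equation}\label{eq:hoeffding}
f_S=\sum_{\alpha:\,\{i:\alpha_i>0\}=S}f_\alpha p_\alpha=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\E[f\mid X_T].
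\end{equation}
Finally, let
\[
\kappa_M=\max_i\ \sup_{t\in\mathrm{Support}(P_i)}\ \sum_{j\le M}p_{i,j}(t)^2 .
\]
For identical marginals this does not depend on $d$. For $M\ge1$ it equals $2$ for uniform signs and $(M+1)^2$ for the uniform law on $[-1,1]$.

\section{Main Results}\label{sec:main}

\subsection{Approximating Neural Networks by Polynomials}

Our first result holds for every normalized network, whether teacher or student.

\begin{theorem}\label{thm:approx}
Let $f$ be a normalized network of depth $L$, and let $X$ have independent coordinates in $[-1,1]$.
\begin{itemize}
\item[(a)] For every integer $M\ge0$, \ $\displaystyle\sum_{|\alpha|>M}f_\alpha^2\le\frac{\pi^2}{(M+1)^2}$.
\item[(b)] If $f$ is regular, then for every $\eta\in(0,1/2]$, \ $\displaystyle\sum_{S}|S|^{5/2-\eta}\|f_S\|^2\le e^{CL/\eta}$.
\item[(c)] If all activations are sigmoids, then $\displaystyle\sum_{|\alpha|>M}f_\alpha^2\le4(2/\pi)^{2M}$.
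\end{itemize}
\end{theorem}

Part (b) is the main point. Part (c) is elementary, and is included to cover the second example treated in \cite{EGKZ}.

\begin{corollary}\label{cor:KM}
Let $\epsilon\in(0,1/2]$, and let $C_0$ be a large absolute constant. Choose $(K,M)$ as follows.
\begin{itemize}
\item[(a)] For a normalized network, $K=M=\lceil13/\sqrt\epsilon\,\rceil$.
\item[(b)] For a regular network of depth $L$, $M=\lceil13/\sqrt\epsilon\,\rceil$ and
$K=\min\big\{M,\big\lceil\epsilon^{-2/5}e^{C_0\sqrt{L\log(1/\epsilon)}}\big\rceil\big\}$.
\item[(c)] For a normalized sigmoid network, $K=M=\lceil C_0\log(1/\epsilon)\rceil$.
\end{itemize}
Then in each case
\begin{equation}\label{eq:tails}
\sum_{|\alpha|>M}f_\alpha^2\le\frac{\epsilon}{16}\qquad\text{and}\qquad\sum_{|S|>K}\|f_S\|^2\le\frac{\epsilon}{16}.
\end{equation}
\end{corollary}

Both statements are proved in Section~\ref{sec:pf-approx}.

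\subsection{Learning Neural Networks with Polynomial Regression}

We consider two algorithms. Neither needs to know the input distribution.

\medskip\noindent\textbf{Algorithm 1 (ordinary least squares).} Output a minimizer of $\sum_{i\le N}(Y_i-h(X^{(i)}))^2$ among polynomials $h$ of degree at most $M$ and order at most $K$.

\medskip
When $K=M$, or when the inputs are Boolean, this is the T-OLS algorithm of \cite{EGKZ} run with degree $K$. For the second algorithm, put $n=\lceil16/\epsilon\rceil$ and let $\beta_j(t)=\binom nj(\frac{1+t}2)^j(\frac{1-t}2)^{n-j}$, $0\le j\le n$, be the Bernstein basis. Let $\psi(x)$ be the vector of all products $\prod_{i\in T}\beta_{j_i}(x_i)$ with $T\subseteq[d]$ and $|T|\le K$.

\medskip\noindent\textbf{Algorithm 2 (constrained least squares).} Minimize $\frac1N\sum_{i\le N}(Y_i-\ip{\theta}{\psi(X^{(i)})})^2$ subject to $\|\theta\|_1\le(n+1)^{2K}$, up to additive error $\epsilon/4$. Output $\ip{\theta}{\psi(\cdot)}$.

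\begin{theorem}\label{thm:learn}
Suppose that Assumption~\ref{ass} holds. Let $\epsilon,\delta\in(0,1/2]$, and choose $(K,M)$ as in Corollary~\ref{cor:KM}. With probability at least $1-\delta$, the output satisfies $\|\widehat h-f\|^2\le\epsilon$ in each of the following cases:
\begin{itemize}
\item[(a)] Algorithm 1 is run with $N\ge C\,(\kappa_Md)^{2K}\,\epsilon^{-1}\log(2/\delta)$;
\item[(b)] Algorithm 2 is run with $N\ge\epsilon^{-CK}\log(2d/\delta)$.
\end{itemize}
Both algorithms use a number of arithmetic operations polynomial in $N$ and $(d/\epsilon)^K$.
\end{theorem}

For example, take a ReLU teacher of fixed depth and uniform inputs on $[-1,1]^d$ with $d\ge1/\epsilon$. The sample size of ordinary least squares falls from $d^{O(\epsilon^{-L/2})}$ to $d^{\epsilon^{-2/5+o(1)}}$. At arbitrary depth it is at most $d^{O(1/\sqrt\epsilon)}$. The proof is in Section~\ref{sec:pf-learn}.

\subsection{Optimality and the Role of Depth}

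An estimator is \emph{linear in the labels} if it has the form $\widehat h=\sum_{i\le N}Y_i\varphi_i$, where the functions $\varphi_i$ depend only on $X^{(1)},\dots,X^{(N)}$ and on internal randomness. Examples are minimum-norm least squares, ridge regression and kernel regression, with any fixed features or kernel. A \emph{correlational statistical query} of tolerance $\tau$ is a function $\varphi$ with $\|\varphi\|\le1$. It is answered by any number within $\tau$ of $\E[Y\varphi(X)]$.

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$ be smaller than an absolute constant, let $L\ge1$ and $d\ge1/\epsilon$, and let $X$ be uniform on $\{-1,1\}^d$. There are an integer
\[
m\ge c\min\{2^{L/5}\epsilon^{-2/5},\ \epsilon^{-1/2}\}
\]
and a family $\mathcal F$ of normalized networks of depth $L$, with absolute value activations and no biases, for which the following hold with $Y=f(X)$.
\begin{itemize}
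\item[(a)] Every polynomial $h$ of order at most $m/2$ has $\|h-f\|^2\ge4\epsilon$ for all $f\in\mathcal F$.
\item[(b)] An estimator linear in the labels that has error at most $\epsilon$ with probability at least $2/3$, for each $f\in\mathcal F$, needs $N\ge d^{m/4}/2$ samples.
\item[(c)] An algorithm that achieves the same guarantee from correlational statistical queries of tolerance $\tau$ needs at least $\tau^2d^{m/4}/3$ queries.
\end{itemize}
The same holds for ReLU activations, at every depth $L\ge1$, with $m\ge c\,\epsilon^{-2/5}$.
\end{theorem}

Assumption~\ref{ass} also allows labels $Y\in\{-1,1\}$ with conditional mean $f(X)$. For such labels every bounded statistical query has the form $\varphi_0(x)+y\varphi_1(x)$, so the bound in (c) applies to all statistical query algorithms. The proof is in Section~\ref{sec:pf-lower}.

\section{General Bounds on the Positive Part}\label{sec:trunc}

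Throughout this section $x$ is uniform on $\{-1,1\}^n$. Fix $\eta\in(0,1/2]$ and put $s=3/2-\eta$. For $\lambda\in(0,\infty)^n$ define
\[
\lambda(S)=\sum_{i\in S}\lambda_i,\qquad Q_\lambda(g)=\sum_{S}\lambda(S)^s\,\widehat g(S)^2 .
\]

\subsection{Main Result}

\begin{theorem}\label{thm:trunc}
For all $n$, all $\lambda\in(0,\infty)^n$ and all $g:\{-1,1\}^n\to\R$,
\[
Q_\lambda(g_+)\le e^{C/\eta}\,Q_\lambda(g).
\]
\end{theorem}

\subsection{Auxiliary Results: A Single Neuron}

For $(b,w)\in\R\times\R^n$, put
\[
\rho(b,w)=\frac{|w|^2}{b^2+|w|^2},\qquad \Phi(b,w)=\bigg(\frac{\sum_{i\ne j}w_i^2w_j^2}{b^2+|w|^2}\bigg)^{1/2},
\]
where the sum is over ordered pairs. The first lemma shows that $\Phi$ is stable under perturbations and controls the nonlinearity of the neuron $(b+\ip wx)_+$.

\begin{lemma}\label{lem:phi}
\begin{itemize}
\item[(1)] $\Phi$ is $3$-Lipschitz on $\R^{1+n}$.
\item[(2)] With $u^2=|w|^2-\max_iw_i^2$, we have $\Phi(b,w)^2\ge u^2\rho(b,w)$.
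\item[(3)] There is an affine function $\ell$, depending only on the $x_i$ with $w_i\neq0$, such that
\[
\|(b+\ip wx)_+-\ell\|^2\le5\Phi(b,w)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) Put $v=(b,w)$. The map $v\mapsto vv^T/|v|$ is continuous. At $v\ne0$ its derivative in direction $z$ is
\[
\frac{zv^T+vz^T}{|v|}-\frac{vv^T\ip vz}{|v|^3},
\]
which has Frobenius norm at most $3|z|$. The function $\Phi(v)$ is the Euclidean norm of a fixed subset of the entries of $vv^T/|v|$.

(2) We have $\sum_{i\ne j}w_i^2w_j^2=\sum_iw_i^2(|w|^2-w_i^2)\ge|w|^2u^2$.

(3) We may assume that $w\ne0$ and that $|w_1|$ is maximal. Put $Z=\sum_{i\ge2}w_ix_i$, so that $\E Z^2=u^2$ and $\E Z^4\le3u^4$.

Suppose $|b|\le2|w|$, so that $\rho\ge1/5$. Take $\ell=(b+w_1x_1)_+$, which is affine because it depends on one bit. The squared error is at most $u^2$, and $u^2\le5\Phi^2$ by (2).

Suppose $|b|>2|w|$. Take $\ell=b+\ip wx$ if $b>0$, and $\ell=0$ otherwise. Since $|w_1|<|b|/2$, the pointwise error is at most $(|Z|-|b|/2)_+\le Z^2/(2|b|)$. Its mean square is at most
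\[
\frac{3u^4}{4b^2}\le\frac34\,u^2\,\frac{|w|^2}{b^2}\le\frac{15}{16}\,u^2\rho\le\Phi^2 .\qedhere
\]
\end{proof}

\subsection{Auxiliary Results: Random Restrictions}

Let $R$ be a positive integer. Let $J\subseteq[n]$ contain each index independently with probability $1/R$, independently of $x$. The \emph{$R$-restriction} of $(b,w)$ is the random pair
\[
b'=b+\sum_{i\notin J}w_ix_i,\qquad w'_i=w_i\mathbf 1\{i\in J\}.
\]
We use Erd\H{o}s's form of the Littlewood--Offord theorem \cite{Erd}. If at least $h$ of the coefficients $a_l$ have modulus at least $a>0$, then the sum of the $a_l$ with independent uniform signs lies in a given open interval of length $2a$ with probability at most $2^{-h}\binom h{\lfloor h/2\rfloor}\le(h+1)^{-1/2}$.

\begin{lemma}\label{lem:restrict}
With $C_1=3216$, the $R$-restriction satisfies
\[
\text{\rm(1)}\quad\E\rho(b',w')\le\tfrac12C_1R^{-1/2}\rho(b,w),\qquad\qquad
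\text{\rm(2)}\quad\E\Phi(b',w')^2\le C_1R^{-3/2}\Phi(b,w)^2 .
\]
\end{lemma}

\begin{proof}
Both parts are trivial if $w=0$, so assume $w\neq0$.

(1) Assign each index independently and uniformly to one of $R$ blocks, and let $J$ be the first block. Let $Z_k$ be the sum of $w_ix_i$ over block $k$, and put
\[
b_k=b+\sum_{l\ne k}Z_l,\qquad\zeta_k=\frac{Z_k^2}{b_k^2+Z_k^2}.
\]
Condition on $J$ and on the bits outside $J$. Then $\E Z_1^2=|w'|^2$ and $\E Z_1^4\le3|w'|^4$. By the Paley--Zygmund inequality, $Z_1^2\ge|w'|^2/2$ with probability at least $1/12$. On that event $\zeta_1\ge\rho(b',w')/2$. Since the blocks are exchangeable,
\begin{equation}\label{eq:blocks}
\E\rho(b',w')\le24\,\E\zeta_1=\frac{24}R\,\E\sum_k\zeta_k .
\end{equation}

Now condition instead on the blocks and on the moduli $a_k=|Z_k|$, and write $\E'$ for the conditional expectation. The signs of the nonzero $Z_k$ remain independent and uniform. Relabel so that $a_1\ge\dots\ge a_R$, and fix $k$ with $a_k>0$. Split the indices $l\ne k$ into two groups, each containing at least $\lfloor(k-1)/2\rfloor$ indices smaller than $k$. Let $U$ and $V$ be the sums of $Z_l$ over the two groups. They are independent, and $b_k=b+U+V$.

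By the Littlewood--Offord bound, $U$ lies in any interval of length $a_k$ with probability at most $\sqrt{2/k}$. Hence, for every $y\in\R$,
\[
\E'\frac{a_k^2}{(y+U)^2+a_k^2}\le\sqrt{\frac2k}\cdot2\sum_{j\ge0}\frac1{1+j^2}\le\frac8{\sqrt k},
\]
and the same holds for $V$. Conditioning on one of $U,V$ and averaging over the other gives
\[
\E'\zeta_k\le\frac8{\sqrt k},\qquad\E'\big[(U^2+V^2)\zeta_k\big]\le\frac8{\sqrt k}\,\E'[U^2+V^2]\le\frac8{\sqrt k}\sum_la_l^2 .
\]
Also $b^2\le3(b_k^2+U^2+V^2)$ and $b_k^2\zeta_k\le a_k^2$. We sum over $k$, using $\sum_{k\le R}k^{-1/2}\le2\sqrt R$, and then remove the conditioning, using $\E\sum_la_l^2=|w|^2$. This yields
\[
\E\sum_k\zeta_k\le16\sqrt R,\qquad b^2\,\E\sum_k\zeta_k\le(3+48\sqrt R)\,|w|^2 .
\]
Therefore $\E\sum_k\zeta_k\le67\sqrt R\,\rho(b,w)$, and (1) follows from \eqref{eq:blocks}.

(2) Assume that $|w_1|$ is maximal, and let $w_{-i}$ denote $w$ with its $i$th entry set to zero. Every pair $i\neq j$ contains an index other than $1$, so
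\[
\Phi(b',w')^2\le2\sum_{i\ge2}\mathbf 1\{i\in J\}\,w_i^2\,\rho(b',w'_{-i}).
\]
Given $i\in J$, the pair $(b',w'_{-i})$ is the $R$-restriction of $(b,w_{-i})$. Moreover $\rho(b,w_{-i})\le\rho(b,w)$. By (1), the right side has expectation at most $C_1R^{-3/2}u^2\rho(b,w)$. Lemma~\ref{lem:phi}(2) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trunc}}

\begin{proof}
Put $R=\lceil(4C_1)^{1/\eta}\rceil$ and $t_k=R^{-k}$ for $k\in\Z$. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, independent of $x$. Define
\[
J_k=\{i:U_i\le\lambda_it_k\},\qquad I_k=\{i\in J_k:\lambda_it_k\le1\}.
\]
Call $i$ \emph{fast} at scale $k$ if $\lambda_it_k>1$. Thus $J_k\setminus I_k$ is exactly the set of fast indices.

Let $\mathcal V_k$ be the space of functions $b(x)+\sum_{i\in I_k}w_i(x)x_i$ in which $b$ and the $w_i$ depend only on the bits outside $J_k$. It is spanned by the characters of the sets $S$ such that $S\cap J_k$ is empty or is a single element of $I_k$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$. Write $v_k[g](x)=(b(x),w(x))$ for the coefficients of $\Pi_kg$, with $w_i=0$ for $i\notin I_k$. This is linear in $g$, and
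\begin{equation}\label{eq:bessel}
\E_x|v_k[g]|^2=\|\Pi_kg\|^2\le\|g\|^2 .
\end{equation}
We follow the two quantities
\[
E_k(g)=\E_U\|g-\Pi_kg\|^2,\qquad A_k=\E_{U,x}\,\Phi(v_k[g])^2 .
\]

\paragraph{Step 1: The errors $E_k$ determine $Q_\lambda$.} We claim that for every function $g$,
\begin{equation}\label{eq:equiv}
\frac{Q_\lambda(g)}{16R^{3/2}}\le\sum_{k\in\Z}t_k^{-s}E_k(g)\le4Q_\lambda(g).
\end{equation}
Indeed, $E_k(g)=\sum_{S\neq\emptyset}\pi_k(S)\widehat g(S)^2$, where $\pi_k(S)$ is the probability that $S$ contains a fast index or $|S\cap J_k|\ge2$.

If $t_k\lambda(S)\le1$, then $S$ has no fast index, and a union bound over pairs gives $\pi_k(S)\le(t_k\lambda(S))^2$. Hence
\[
\sum_kt_k^{-s}\pi_k(S)\le\sum_{k:\,t_k\lambda(S)>1}t_k^{-s}+\lambda(S)^2\sum_{k:\,t_k\lambda(S)\le1}t_k^{2-s}\le4\lambda(S)^s ,
\]
since both geometric series have ratio at most $R^{-1/2}\le1/2$.

For the other direction, choose $k$ with $4\le\mu:=t_k\lambda(S)<4R$. If $S$ has a fast index, then $\pi_k(S)=1$. Otherwise $|S\cap J_k|$ has mean $\mu$ and variance at most $\mu$, so Chebyshev's inequality gives $\pi_k(S)\ge1-\mu/(\mu-1)^2\ge1/2$. In both cases $t_k^{-s}\pi_k(S)\ge\frac12(4R)^{-s}\lambda(S)^s$. This proves \eqref{eq:equiv}.

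\paragraph{Step 2: A recursion for $A_k$.} Let $(b,w)=v_k[g]$. We have $J_{k+1}\subseteq J_k$ and $I_k\cap J_{k+1}\subseteq I_{k+1}$. Hence $\Pi_kg\in\mathcal V_{k+1}$, with
\[
v_{k+1}[\Pi_kg]=\Big(b+\sum_{i\in I_k\setminus J_{k+1}}w_ix_i,\ \ (w_i\mathbf 1\{i\in J_{k+1}\})_{i}\Big).
\]
Condition on $J_k$ and on the bits outside $J_k$. This fixes $(b,w)$. Each $i\in I_k$ then belongs to $J_{k+1}$ independently with probability exactly $1/R$, and the bits in $J_k$ are still uniform. So the displayed vector is the $R$-restriction of $(b,w)$. By linearity and Lemma~\ref{lem:phi}(1),
\[
\Phi(v_{k+1}[g])\le\Phi(v_{k+1}[\Pi_kg])+3\,\big|v_{k+1}[g-\Pi_kg]\big| .
\]
Square this and take expectations. Lemma~\ref{lem:restrict}(2) and \eqref{eq:bessel} give $A_{k+1}\le2C_1R^{-3/2}A_k+18E_k(g)$. Since $2C_1R^{-\eta}\le1/2$, it follows that
\[
t_{k+1}^{-s}A_{k+1}\le\tfrac12\,t_k^{-s}A_k+18R^{3/2}\,t_k^{-s}E_k(g).
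\]
For all sufficiently negative $k$ every index is fast, and then $A_k=0$. We may therefore sum over $k\le k_1$, absorb the first term on the right, and let $k_1\to\infty$. With \eqref{eq:equiv} this gives
\begin{equation}\label{eq:A}
\sum_kt_k^{-s}A_k\le144R^{3/2}Q_\lambda(g).
\end{equation}

\paragraph{Step 3: The positive part.} Apply Lemma~\ref{lem:phi}(3) for each value of the bits outside $J_k$. It shows that the squared distance from $(\Pi_kg)_+$ to $\mathcal V_k$ is at most $5\,\E_x\Phi(v_k[g])^2$. Also $\|g_+-(\Pi_kg)_+\|\le\|g-\Pi_kg\|$. Therefore
\[
E_k(g_+)\le2E_k(g)+10A_k .
\]
Combining this with \eqref{eq:A}, and with \eqref{eq:equiv} for both $g_+$ and $g$, we obtain
\[
Q_\lambda(g_+)\le16R^{3/2}\big(8+1440R^{3/2}\big)Q_\lambda(g)\le2^{15}R^3Q_\lambda(g)\le e^{C/\eta}Q_\lambda(g).\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection*{Auxiliary Results}

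We use two standard facts. The first is Jackson's theorem with Favard's constant \cite[Chapter~7]{DL}.

\begin{theorem}\label{thm:jackson}
Let $j\ge1$. Every $1$-Lipschitz function on $[-1,1]$ is uniformly within $\pi/(2j)$ of a polynomial of degree less than $j$.
\end{theorem}

\begin{lemma}\label{lem:hilbert}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ Euclidean vectors with $|\xi_i|\le B$. With probability at least $1-\delta$,
\[
\Big|\frac1N\sum_i\xi_i-\E\xi_1\Big|\le\frac{B}{\sqrt N}\Big(1+\sqrt{2\log(1/\delta)}\Big).
\]
\end{lemma}

\begin{proof}
The left side has mean at most $B/\sqrt N$, and it changes by at most $2B/N$ when one $\xi_i$ changes. Apply the bounded differences inequality.
\end{proof}

We also use the elementary bound $\sum_{k\le K}\binom dky^k\le(1+dy)^K$ for $y\ge0$.

\subsection{Proofs of Theorem~\ref{thm:approx} and Corollary~\ref{cor:KM}}\label{sec:pf-approx}

\subsubsection*{Proof of Part (a)}

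There are $c_1,\dots,c_d\ge0$ such that
\begin{equation}\label{eq:lip}
\sum_ic_i\le1\qquad\text{and}\qquad|f(x)-f(y)|\le\sum_ic_i|x_i-y_i| .
\end{equation}
Indeed, the coordinate functions have this property. It is preserved by $1$-Lipschitz maps, and by affine combinations whose weights have $\ell_1$-norm at most one.

Put $\gamma_i=\pi c_i/2$. Apply Theorem~\ref{thm:jackson} in the variable $x_i$ with the other variables fixed, and then average over those variables. This gives
\[
\sum_{\alpha:\,\alpha_i\ge j}f_\alpha^2\le\gamma_i^2/j^2\qquad(j\ge1).
\]
Let $q=\sum_{|\alpha|>M}f_\alpha^2$. Since $|\alpha|=\sum_i\sum_{j\ge1}\mathbf 1\{\alpha_i\ge j\}$,
\[
(M+1)q\le\sum_{|\alpha|>M}|\alpha|f_\alpha^2\le\sum_i\sum_{j\ge1}\min\Big\{q,\frac{\gamma_i^2}{j^2}\Big\}\le\sum_i\int_0^\infty\min\Big\{q,\frac{\gamma_i^2}{t^2}\Big\}dt=2\sqrt q\sum_i\gamma_i\le\pi\sqrt q .
\]
Hence $q\le\pi^2/(M+1)^2$.\qed

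\subsubsection*{Proof of Part (b)}

Let $s=3/2-\eta$, and let $A=e^{C/\eta}\geq1$ be the constant of Theorem~\ref{thm:trunc}. We first work with functions of $z\in\{-1,1\}^d$. For $c\in(0,\infty)^d$ and $S\ne\emptyset$, put
\[
\mu_S(c)=\Big(\sum_{i\in S}c_i^{-1/s}\Big)^{-s},\qquad\Gamma(g)=\inf_{c:\ \sum_ic_i\le1}\ \sum_{S\ne\emptyset}\frac{\widehat g(S)^2}{\mu_S(c)} .
\]

\begin{lemma}\label{lem:gamma}
\begin{itemize}
\item[(1)] $\Gamma(b+az_i)\le a^2$.
\item[(2)] If $\sum_j|a_j|\le1$, then $\Gamma(b+\sum_ja_jg_j)\le\sum_j|a_j|\,\Gamma(g_j)$.
\item[(3)] If $\sigma$ is regular, then $\Gamma(\sigma\circ g)\le9A\,\Gamma(g)$.
\item[(4)] $\sum_S|S|^{1+s}\widehat g(S)^2\le\Gamma(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $c_i$ tend to $1$.

(2) We may assume $a\ne0$. Take any feasible vectors $c^{(j)}$, and put $c=\sum_j|a_j|c^{(j)}$, which is also feasible. The function $\mu_S$ is a constant multiple of a power mean with negative exponent. It is therefore concave and homogeneous of degree one, so $\mu_S(c)\ge\sum_j|a_j|\mu_S(c^{(j)})$. By Cauchy--Schwarz,
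\[
\frac{\big(\sum_ja_j\widehat g_j(S)\big)^2}{\mu_S(c)}\le\sum_j|a_j|\frac{\widehat g_j(S)^2}{\mu_S(c^{(j)})}.
\]
Sum over $S\neq\emptyset$ and take the infimum over each $c^{(j)}$.

(3) For fixed $c$, the sum defining $\Gamma$ equals $Q_\lambda(g)$ with $\lambda_i=c_i^{-1/s}$. The map $Q_\lambda^{1/2}$ is a seminorm that vanishes on constants. By \eqref{eq:regular} and Theorem~\ref{thm:trunc} applied to $g-t$, we get $Q_\lambda(\sigma\circ g)^{1/2}\le(1+2\sqrt A)\,Q_\lambda(g)^{1/2}$.

(4) By Jensen's inequality, $\sum_{i\in S}c_i^{-1/s}\ge|S|^{1+1/s}$ for feasible $c$. Hence $1/\mu_S(c)\ge|S|^{1+s}$.
\end{proof}

Now let $X'$ be an independent copy of $X$, and define
\[
X^z_i=\frac{X_i+X_i'}2+z_i\,\frac{X_i-X_i'}2,\qquad F(z)=f(X^z).
\]
For fixed $X,X'$, each input $X_i^z$ has $\Gamma\le1$ by Lemma~\ref{lem:gamma}(1). Parts (2) and (3), applied layer by layer, give $\Gamma(F)\le(9A)^L$.

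The vectors $X^z$ and $X^{z'}$ both have the law of $X$. They agree in the coordinates where $z_i=z_i'$ and are independent in the others. Therefore
\[
\E\big[F(z)F(z')\big]=\sum_S\|f_S\|^2\prod_{i\in S}\frac{1+z_iz_i'}2,\qquad\text{so}\qquad\E\,\widehat F(T)^2=\sum_{S\supseteq T}2^{-|S|}\|f_S\|^2 .
\]
By Lemma~\ref{lem:gamma}(4) and Jensen's inequality,
\[
(9A)^L\ge\sum_S\|f_S\|^2\,2^{-|S|}\sum_{T\subseteq S}|T|^{1+s}\ge\sum_S\Big(\frac{|S|}2\Big)^{1+s}\|f_S\|^2 .
\]
Since $1+s=5/2-\eta$, this proves (b).\qed

\subsubsection*{Proof of Part (c)}

If $|\mathrm{Im}\,u|\le\pi/2$, then $\mathrm{Re}\,e^{-u}\ge0$. So the sigmoid is holomorphic near $u$ and has modulus at most one at $u$. By induction over the layers, $f-b$ is holomorphic near the complex polydisc of radius $\pi/2$ and is bounded by one on it. For $x\in[-1,1]^d$, apply Cauchy's estimate to $t\mapsto f(tx)-b$. It bounds the homogeneous Taylor term of degree $j\geq1$ by $(2/\pi)^j$. The Taylor polynomial of degree $M$ thus has uniform error at most $\sum_{j>M}(2/\pi)^j\le2(2/\pi)^M$.\qed

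\subsubsection*{Proof of Corollary~\ref{cor:KM}}

The first inequality in \eqref{eq:tails} follows from Theorem~\ref{thm:approx}(a) or (c). It implies the second whenever $K=M$. It remains to treat case (b) with $K<M$.

Put $\ell=\log(1/\epsilon)\geq\log2$. If $L>\ell/4$, then $e^{C_0\sqrt{L\ell}}\ge\epsilon^{-C_0/2}\ge M$ for large $C_0$, and so $K=M$. Hence $L\le\ell/4$, and we may take $\eta=\sqrt{L/\ell}$ in Theorem~\ref{thm:approx}(b). Using $\log K\le\log M\le C\ell$,
\[
\sum_{|S|>K}\|f_S\|^2\le K^{-5/2}K^\eta e^{CL/\eta}\le K^{-5/2}e^{C\sqrt{L\ell}}\le\epsilon\, e^{(C-5C_0/2)\sqrt{L\ell}} .
\]
This is at most $\epsilon/16$ for large $C_0$.\qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{sec:pf-learn}

Each algorithm solves a convex quadratic problem with $(d/\epsilon)^{O(K)}$ variables, which gives the stated running time.

\subsubsection*{Proof of Part (a)}

Let $p(x)$ be the vector of those $p_\alpha(x)$ for which $|\alpha|\le M$ and $\alpha$ has at most $K$ nonzero entries. On the support of $X$, these functions span the space over which Algorithm 1 minimizes. We have $\E[p(X)p(X)^T]=I$, and almost surely
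\[
|p(X)|^2\le\sum_{k\le K}\binom dk(\kappa_M-1)^k\le\Lambda:=(\kappa_Md)^K .
\]
Let $\theta=\E[Yp(X)]$. Then $|\theta|\le1$, and $\|f-\ip\theta p\|^2\le\epsilon/8$ by \eqref{eq:tails}. The vector $\xi=(Y-\ip\theta{p(X)})\,p(X)$ has mean zero and norm at most $2\Lambda$. The matrix $p(X)p(X)^T$ has Frobenius norm at most $\Lambda$.

Let $\bar\xi$ and $G$ be the sample means of this vector and this matrix. Put $r=\Lambda(1+\sqrt{2\log(2/\delta)})/\sqrt N$. By Lemma~\ref{lem:hilbert}, with probability at least $1-\delta$,
\[
\|G-I\|_F\le r\qquad\text{and}\qquad|\bar\xi|\le2r .
\]
The assumption on $N$ gives $r^2\le\epsilon/32$, so $G\succeq I/2$. The least squares solution is then $\widehat\theta=\theta+G^{-1}\bar\xi$, and
\[
\|\widehat h-f\|^2=\|f-\ip\theta p\|^2+|\widehat\theta-\theta|^2\le\epsilon/8+16r^2\le\epsilon .
\]
This proves (a).\qed

\subsubsection*{Proof of Part (b)}

We first exhibit a good feasible point. Take the $c_i$ from \eqref{eq:lip}, and let $I=\{i:c_i>\epsilon/16\}$. Then $|I|\le n$. Let $\Pi$ be the orthogonal projection onto the Hoeffding components with $S\subseteq I$ and $|S|\le K$. The sum $\sum_{S\ni i}\|f_S\|^2$ is the mean variance of $f$ in the $i$th variable, so it is at most $c_i^2$. By \eqref{eq:tails},
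\[
\|f-\Pi f\|^2\le\frac\epsilon{16}+\sum_{i\notin I}c_i^2\le\frac\epsilon8 .
\]

Define the Bernstein polynomial
\[
\tilde f(x)=\sum_{j\in\{0,\dots,n\}^d}f\Big(\frac{2j_1}n-1,\dots,\frac{2j_d}n-1\Big)\prod_i\beta_{j_i}(x_i).
\]
It is the mean of $f$ at a random point whose $i$th coordinate has mean $x_i$ and variance at most $1/n$. So $|f-\tilde f|\le n^{-1/2}$ by \eqref{eq:lip}, and
\[
\|f-\Pi\tilde f\|^2=\|f-\Pi f\|^2+\|\Pi(f-\tilde f)\|^2\le3\epsilon/16 .
\]
Each $\E[\tilde f\mid X_T]$ is a combination of the $(n+1)^{|T|}$ products $\prod_{i\in T}\beta_{j_i}(x_i)$. Its coefficients are averages of values of $f$, so they lie in $[-1,1]$. By \eqref{eq:hoeffding}, $\Pi\tilde f=\ip{\theta^*}\psi$ for a vector $\theta^*$ with
\[
\|\theta^*\|_1\le\sum_{S\subseteq I,\,|S|\le K}(n+2)^{|S|}\le(1+n(n+2))^K=(n+1)^{2K}=:B .
\]

The vector $\psi$ has $D\le(1+d(n+1))^K$ entries, all with values in $[0,1]$. Put $r=\epsilon/(12B^2)$. The assumption on $N$ implies $N\ge2r^{-2}\log(4D^2/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all entries of $\psi\psi^T$ and of $Y\psi$ have sample means within $r$ of their expectations.

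On this event, the empirical objective and $\|f-\ip\theta\psi\|^2$ differ by a quantity independent of $\theta$, up to an error of at most $(B^2+2B)r\le\epsilon/4$ on the feasible set. Comparing with $\theta^*$ and including the optimization error, the output has error at most $3\epsilon/16+2(\epsilon/4)+\epsilon/4\le\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

We start with a function that has no low-order components and yet uses only a bounded total weight of kinks. It is a parity multiplied by a Fej\'er-type kernel.

\begin{lemma}\label{lem:bump}
Let $k\equiv4\pmod 8$ be positive. There is an even function $F:2\Z\to\R$ with $F(0)=1$ and $\sum_u|F(u)|\le15$ that has the following properties.
\begin{itemize}
\item[(1)] The function $G(y)=F(y_1+\dots+y_k)$ on $\{-1,1\}^k$ satisfies $\widehat G(S)=0$ for $|S|\le k/2$, and $\|G\|^2\ge1/(2\sqrt k)$.
\item[(2)] $F(u)=\sum_ja_j(u-j)_+=\frac12\sum_ja_j|u-j|$, where $j$ ranges over the even integers with $|j|\le k+2$, $a_{-j}=a_j$, and $\sum_j|a_j|\le30$.
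\end{itemize}
\end{lemma}

\begin{proof}
Let $r=k/4$, which is odd, and let $T_r$ be the Chebyshev polynomial of degree $r$. Put $\phi(u)=(4T_r(u/k)/u)^2$. This is an even polynomial of degree $k/2-2$. It satisfies $\phi(0)=1$, and $0\le\phi(u)\le16/u^2$ for $0<|u|\le k$. Define $F(u)=(-1)^{u/2}\phi(u)$ for $|u|\le k$, and $F(u)=0$ otherwise. Then $\sum_u|F(u)|\le1+8\pi^2/6\le15$.

If $u=\sum_iy_i$, then $\prod_iy_i=(-1)^{u/2}$, because $k/2$ is even. So $G$ is the full parity times a polynomial of degree less than $k/2$. Its Fourier coefficients therefore vanish for $|S|\le k/2$. Also $\|G\|^2\ge\PP(u=0)\ge1/(2\sqrt k)$. This proves (1).

For (2), interpolate $F$ linearly. Its slope jumps at $j$ by $a_j=\frac12(F(j-2)-2F(j)+F(j+2))$. Since $F$ has bounded support, $F(u)=\sum_ja_j(u-j)_+$ and $\sum_ja_j(u-j)=0$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:fold}
Let $k$ be as above, let $\ell\ge0$ be an integer, and put $h=2^\ell$ and $m=hk$. There is a function $g$ on $\{-1,1\}^m$ with
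\[
\widehat g(S)=0\ \text{ for }|S|\le m/2,\qquad\|g\|^2\ge\frac1{64800\,h^2k^{5/2}} .
\]
Given one further input $x_0\in\{-1,1\}$, it is computed by a normalized absolute value network without biases, of any prescribed depth $L\ge\ell+1$. If $\ell=0$, the activation may be ReLU instead.
\end{lemma}

\begin{proof}
Split the $m$ bits into $k$ blocks of size $h$. We take $g=G(y)/(180m)$, where $y_t$ is the parity of block $t$, up to a fixed sign. The two displayed properties then follow from Lemma~\ref{lem:bump}(1). A nonnegative neuron can be copied to the next layer, so it is enough to compute $g$ at depth $\ell+1$.

Suppose $\ell=0$. Use the neurons $\sigma\big((\sum_{i=1}^kx_i-jx_0)/(6k)\big)$, with output weights $a_j/30$ for ReLU and $a_j/60$ for the absolute value. This network is normalized. Since $a_{-j}=a_j$, it computes $g$ for both values of $x_0$.

Suppose $\ell\ge1$. The first layer computes the constant $1=|x_0|$, which we copy to later layers. For each block define
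\[
z_1=\frac1h\Big|\sum_{i\in\text{block}}x_i\Big|,\qquad z_{l+1}=|z_l-2^{-l}|\quad(1\le l<\ell).
\]
By induction, $z_l\in[0,2^{1-l}]$ and $hz_l/2$ is an integer. The parity of this integer equals that of $hz_1/2$, up to a fixed shift. Thus $z_\ell\in\{0,2/h\}$, and $y=hz_\ell-1$ is the parity of the block, up to a fixed sign.

Put $\gamma_1=1$ and $\gamma_{l+1}=\gamma_l/(1+2^{-l})$, so that $1/e\le\gamma_l\le1$. The identity
\[
\gamma_{l+1}z_{l+1}=\bigg|\frac{\gamma_lz_l-\gamma_l2^{-l}\cdot1}{1+2^{-l}}\bigg|
\]
shows that layer $l$ can compute $\gamma_lz_l$ with normalized rows. Finally, $\sum_ty_t-j$ is a combination of the neurons of layer $\ell$ with total weight at most $ehk+2k+2\le6m$. So layer $\ell+1$ can compute $|\sum_ty_t-j|/(6m)$, and the output weights $a_j/60$ give $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $Z=1/(259200\,\epsilon)$, and assume that $\epsilon$ is so small that $Z\ge32$. For the absolute value, let $h$ be the largest power of two with $h\le2^{L-1}$ and $32h^2\le Z$. For ReLU, let $h=1$. Let $k\equiv4\pmod8$ be maximal subject to $h^2k^{5/2}\le Z$. Then $k\ge\frac13(Z/h^2)^{2/5}$, so $m=hk$ satisfies
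\[
\tfrac13h^{1/5}Z^{2/5}\le m\le\sqrt Z\le\sqrt d/3 .
\]
This gives the stated lower bounds on $m$. The function $g$ of Lemma~\ref{lem:fold} has $4\epsilon\le\|g\|^2\le1$.

Choose a prime $q\in[\sqrt d,2\sqrt d]$. Then $m\le q$ and $mq\le d-1$. Reserve one coordinate as $x_0$, and identify $[m]\times\mathbb F_q$ with a set of other coordinates. Each polynomial over $\mathbb F_q$ of degree less than $m/2$ has a graph over $[m]$, which is a set of $m$ coordinates. Place a copy of $g$ on each such set, and let $\mathcal F$ be the resulting family. Two graphs share fewer than $m/2$ points, so distinct copies have disjoint Fourier supports. Hence $\mathcal F$ consists of $H=q^{m/2}\ge d^{m/4}$ pairwise orthogonal functions.

(a) Every $f\in\mathcal F$ is orthogonal to all polynomials of order at most $m/2$, and $\|f\|^2\ge4\epsilon$.

(b) Fix the inputs and the internal randomness. The output lies in a space of dimension at most $N$ that does not depend on the teacher. Let $\Pi$ be the orthogonal projection onto this space. By Bessel's inequality, $\sum_{f\in\mathcal F}\|\Pi f\|^2\le N\|g\|^2$. Error at most $\epsilon$ on $f$ forces $\|\Pi f\|^2\ge\frac34\|g\|^2$. So the estimator succeeds on at most $4N/3$ teachers. Taking expectations gives $4N/3\ge2H/3$.

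(c) Let the oracle answer $0$ whenever this is allowed. Fix the internal randomness of an algorithm making at most $T$ queries, and consider its run on all-zero answers. By Bessel's inequality, each query has correlation exceeding $\tau$ in modulus with at most $\tau^{-2}$ teachers. So for all but $T\tau^{-2}$ teachers this is the actual run. Its output is within $\sqrt\epsilon$ of at most one teacher, because distinct teachers are at distance at least $\sqrt{8\epsilon}$. Taking expectations gives $T\tau^{-2}+1\ge2H/3$. As $H\ge3$, we get $T\ge\tau^2H/3$.
\end{proof}

\begin{remark}\label{rem:uniform}
Lemma~\ref{lem:bump} also shows why uniform approximation cannot give the exponent $2/5$. Let $p$ have order at most $k/2$, and let $p_0=\PP(\sum_iy_i=0)$, which is the largest atom of $\sum_iy_i$. Then
\[
p_0\le\|G\|^2=\E[G(G-p)]\le15\,p_0\max_y|G(y)-p(y)| .
\]
So the one-hidden-layer ReLU network $G/(180k)$ is at uniform distance at least $1/(2700k)$ from $p$. Uniform accuracy $\sqrt\epsilon$ therefore requires order $\Omega(\epsilon^{-1/2})$.
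\end{remark}

\end{document}
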